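\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\KL{\mathrm{KL}}
\def\cA{\mathcal A}
\def\cR{\mathcal R}
\def\one{\mathbf 1}

\begin{document}

\title{Sharp Limits of Hypothesis Testing from Gene-by-Gene Summaries in Sparse Gaussian Instrumental Variables Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Instrumental variable (IV) analyses of genomic data often replace each gene by a short list of genotype weights and then discard its measured expression. The inverse regression test of Lu and Li (2019) is of this kind. This paper determines how well any such method can do. Each of $p$ genes is reduced, separately from the others, to a summary of size $B$: a label with at most $e^B$ values and at most $B$ linear measurements. The phenotype and the genotypes at $q$ variants remain available for all $n$ subjects. The model is Gaussian, with well-conditioned covariance matrices, at most $s_1\ge2$ nonzero effects of bounded Euclidean norm and at most $s_2\ge2$ instruments per gene. We assume $n\le p\le q/2$, $q\ge n^{1+\epsilon}$ and $\max(s_1\sqrt{s_2},s_2)\log q\le\sqrt n$. For $4s_2\log q\le B\le n$, the smallest effect that a test of one coefficient can detect uniformly has order
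\[
\min\big\{\sqrt{s_1s_2\log q/n},\ B^{-1/2}\big\}.
\]
For detecting each gene under control of the false discovery rate, or of a fixed expected number of false discoveries, $B^{-1/2}$ is replaced by $\sqrt{\log p/B}$. Hence debiasing cannot improve the rate when summaries are short, and the root-$n$ rate requires summaries of the order of the raw data. We also give an example that satisfies the assumptions of Lu and Li (2019) and in which, with the penalties prescribed in their theorems, null statistics diverge and the false discovery rate tends to one.
\end{abstract}

\section{Introduction}

Genetic variants are natural instruments for studying the effect of gene expression on a phenotype when confounders are unmeasured. With thousands of genes, the first stage of the analysis is usually run one gene at a time. Each expression vector is regressed on the genotypes, a sparse set of weights is kept, and later steps use the predicted expression. This is how the two-stage Lasso works (Lin, Feng and Li, 2015; Zhu, 2018). Transcriptome-wide association studies are organized in the same way (Gamazon et al., 2015; Gusev et al., 2016), and often only the weights are distributed.

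For inference on the effects, Gold, Lederer and Tao (2020), Belloni, Hansen and Newey (2022) and Neykov et al.\ (2018) obtained root-$n$ results under sparsity conditions. Their bias corrections return to the measured expression in order to form residuals. Lu and Li (2019), adapting the inverse regression of Liu and Luo (2014), proposed a statistic that needs only the predicted expression. They stated that it is asymptotically normal under the null, and that it controls the false discovery rate (FDR) and the expected number of falsely discovered variables (FDV). Estimated regressors are known to affect inference (Pagan, 1984), and shared variants are known to produce false associations (Wainberg et al., 2019). These observations leave open whether a better statistic, or a better first stage, can give valid root-$n$ tests from a short summary of each gene.

This paper shows that it cannot, and finds the exact order of the loss. We allow arbitrary summaries of size $B$, which may depend on the genotypes and the phenotype but not on other genes. In the Gaussian model of Section 2, under the scaling conditions of Section 3, the detection threshold for one coefficient is the smaller of $\sqrt{s_1s_2\log q/n}$ and $B^{-1/2}$, provided $4s_2\log q\le B\le n$. The first quantity is the rate at which the two-stage Lasso estimates the \emph{whole} vector of effects. The second is what one gets by also retaining the raw expression of about $B$ subjects. No other summary improves on the order of these two. We obtain the corresponding threshold for FDR and FDV control, and we give a counterexample to the three theorems of Lu and Li (2019).

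Lower bounds for one coefficient in ordinary sparse regression, such as those of Cai and Guo (2017) and Bradic, Fan and Zhu (2022), concern the full data. The closest work on compressed data is in communication complexity. Hadar et al.\ (2019) proved the rate $B^{-1/2}$ for estimating one correlation from $B$ bits. Shamir (2014) and Braverman et al.\ (2016) showed that a weak signal at an unknown coordinate is costly to communicate when the subjects are distributed across machines. Communication bounds for regression with distributed features appear in arXiv:2612.12417. We use the hidden coordinate idea, and the link between transport and data processing inequalities developed by Raginsky (2016) and Polyanskiy and Wu (2016). The new tool is Lemma 2. It covers more variants than subjects, with the genotypes known to whoever forms the summary, and it loses no logarithmic factor for signals up to a constant fraction of the selection threshold. To our knowledge, no lower bound for IV testing from first-stage summaries was previously available.

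Section 2 defines the model, the summaries and a testing procedure. Section 3 states the lower and upper bounds. Section 4 gives the counterexample, and Section 5 discusses the scope of the results. All proofs are in Section 6.

\section{IV Models and Gene-by-Gene Methodology}

We write $A_j$ for the $j$th column of a matrix $A$, $\|A\|$ for its operator norm and $\|A\|_{\max}$ for its largest absolute entry. The indicator vector of a set $S$ is $\one_S$, the $j$th unit vector is $e_j$, and $[N]=\{1,\dots,N\}$. Relative entropy is $\KL$ and mutual information is $I(\cdot\,;\cdot)$, both with natural logarithms. Throughout, $L=\log q$. Unnumbered constants $c,C$ may change from line to line.

\subsection{Sparse Instrumental Variable Model}

The phenotype $Y\in\R^n$, the expression matrix $X\in\R^{n\times p}$ and the genotype matrix $Z\in\R^{n\times q}$ satisfy
\[
Y=X\beta+\eta,\qquad X=Z\Gamma+E .
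\]
The rows of $Z$ are independent $N(0,\Sigma_Z)$. The rows of $(E,\eta)$ are independent $N(0,\Sigma_e)$ and independent of $Z$. Put $D=Z\Gamma$, $\Sigma_D=\Gamma^\top\Sigma_Z\Gamma$ and $\Omega=\Sigma_D^{-1}$.

Fix $M\ge5$. The parameter space $\Theta$ consists of the models in which
\[
\|\beta\|_0\le s_1,\qquad \|\beta\|_2\le M,\qquad \max_j\|\Gamma_j\|_0\le s_2,
\]
and all eigenvalues of $\Sigma_Z$, $\Sigma_D$ and $\Sigma_e$ lie in $[1/M,M]$. Let $\Theta_0\subset\Theta$ be the subset on which $\Sigma_Z=I$ and each row of $\Omega$ has at most $s_1$ nonzero entries.

We test $H_{0i}:\beta_i=0$. For a set $\cR\subset[p]$ of rejected hypotheses, let $V=|\{i\in\cR:\beta_i=0\}|$. Then $\mathrm{FDV}=\E V$ and $\mathrm{FDR}=\E\{V/\max(|\cR|,1)\}$.

\subsection{Gene-by-Gene Summaries}

Let $B\ge1$ be an integer. A \emph{summary of size $B$} is a measurable map on $\R^n$ of the form
\[
F(x)=\big(b(x),\,A_{b(x)}x\big),
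\]
where the label $b(x)$ takes at most $e^B$ values and each matrix $A_b$ has at most $B$ rows. A \emph{$B$-procedure} is any function of $Y$, $Z$, an independent random seed and $F_1(X_1),\dots,F_p(X_p)$. Here each $F_j$ is a summary of size $B$, which may be chosen using $Y$, $Z$ and the seed.

Any fit with at most $K$ nonzero weights, each stored in $w$ bits, is a summary of size $O(KL+Kw)$, however it was tuned. The exact Lasso with a fixed penalty is also covered. Given its support $S$ and its signs, it is an affine function of $Z_S^\top x$. A solution with at most $K$ nonzero weights is therefore determined by a summary of size $\lceil K\log(2q+1)\rceil$. At the other extreme, $B=n$ allows the full data.

The results are stated in terms of three rates:
\[
\rho_0=\sqrt{\frac{s_1s_2L}{n}},\qquad
\rho_1=\min\Big\{\rho_0,\frac1{\sqrt B}\Big\},\qquad
\rho_2=\min\Big\{\rho_0,\sqrt{\frac{\log p}{B}}\Big\}.
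\]

\subsection{Test Statistics and Rejection Regions}

The following procedure will attain the lower bounds. It combines the two-stage Lasso, an IV version of the Dantzig selector (Cand\`es and Tao, 2007; Gautier and Rose, arXiv:1105.2454) and the correction of Javanmard and Montanari (2014), applied to structural residuals as in Gold, Lederer and Tao (2020). Its constants are taken sufficiently large, in the order in which they appear. They depend only on $M$ and the level of the test.

Suppose $4s_2L\le B\le n$. Take disjoint sets of subjects $I_1,I_2,I_3$ with $|I_1|=n_1=\lfloor n/3\rfloor$ and $|I_2|=|I_3|=m=\lfloor B/3\rfloor$. Put $\nu=\sqrt{s_2L/n}$ and $\kappa=\sqrt{L/m}$. In each step, matrices are restricted to the subjects named there.

\begin{enumerate}
\item On $I_1$, fit the Lasso of $X_j$ on $Z$ with penalty $C\sqrt{L/n}$. Keep the $s_2$ weights largest in absolute value, and round them to the grid $n^{-1}\mathbb Z\cap[-n,n]$. Call the result $\widehat\Gamma_j$, and let $\widehat D=Z\widehat\Gamma$.
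\item On $I_1$, let $\check\beta$ be the Lasso of $Y$ on $\widehat D$ with penalty $C\nu$.
\item If $\nu\le\kappa$, put $\widehat\beta=\check\beta$. Otherwise let $\widehat\beta$ minimize $\|b\|_1$ subject to $\|\widehat D^\top(Y-Xb)/m\|_\infty\le C\kappa$ on $I_2$.
\item On $I_3$, let $v_i$ minimize $\|v\|_2$ subject to $\|\widehat D^\top v/m-e_i\|_\infty\le C\max(\nu,\kappa)$, and put
\[
\widetilde\beta_i=\widehat\beta_i+v_i^\top(Y-X\widehat\beta)/m .
\]
\end{enumerate}
An infeasible program returns zero. Take $\rho=\rho_1$ for a single test and $\rho=\rho_2$ for multiple testing. If $\rho=\rho_0$, reject $H_{0i}$ when $|\check\beta_i|>C\rho$. Otherwise reject it when $|\widetilde\beta_i|>C\rho$.

This is a $B$-procedure. The label $\widehat\Gamma_j$ has at most $\{q(2n^2+1)\}^{s_2}\le q^{4s_2}\le e^B$ values when $q\ge2n$, and the linear measurements are the $2m$ entries of $X_j$ in $I_2\cup I_3$.

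\section{Theoretical Results}

We make two assumptions on the dimensions.
\begin{enumerate}
\item[(D1)] $n\le p\le q/2$ and $q\ge n^{1+\epsilon}$, for a fixed $\epsilon\in(0,1]$.
\item[(D2)] $s_1,s_2\ge2$ and $\max\{s_1\sqrt{s_2},\,s_2\}\,L\le\sqrt n$.
\end{enumerate}
Assumption (D1) describes a study with many genes and more variants. Assumption (D2) has the form of condition (C2) in Lu and Li (2019) when the sparsity of their inverse regressions is of order $s_1$. It implies
\begin{equation}\label{cons}
s_1\nu\le L^{-1/2},\qquad s_2\sqrt{L/n}\le L^{-1/2},\qquad s_1s_2\le n^{3/4}L^{-3/2},\qquad \rho_0\le n^{-1/8}.
\end{equation}
Below, ``large $n$'' means larger than a number that depends only on $\epsilon$, $M$ and the stated error levels.

\subsection{Lower bound for a single null hypothesis}

The first lemma says that a short summary cannot locate a Gaussian vector much better than no summary at all.

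\begin{lemma}[Coupling]
Let $x\sim N(\theta,\sigma^2I_n)$ and let $F$ be a summary of size $B$. On an extension of the probability space there is $x'\sim N(\theta,\sigma^2I_n)$, independent of $F(x)$, with $\E\|x-x'\|_2^2\le7\sigma^2B$.
\end{lemma}

The second lemma bounds what a summary reveals about one weak instrument.

\begin{lemma}[One hidden variant]
Assume (D1) and (D2). Let $N=\lfloor q/2\rfloor$ and let $Z_1,\dots,Z_N$ be independent $N(0,I_n)$. There are $c_1=c_1(\epsilon)>0$ and an absolute constant $C_1$ such that the following holds for large $n$ whenever $n\tau^2\le c_1L$. There is a function $\mathcal I(Z)$ with
\[
\E\,\mathcal I(Z)\le C_1\tau^2B
\]
such that, for every fixed $Z$, every $\theta\in\R^n$ and every summary $F$ of size $B$,
\[
I\big(a;F(x)\big)\le\mathcal I(Z)\quad\text{when } a\sim\mathrm{Unif}[N],\ \ x\mid a\sim N(\theta+\tau Z_a,I_n).
\]
\end{lemma}

Both $\theta$ and $F$ may thus depend on $Z$. Some restriction on $\tau$ is needed: once $n\tau^2$ is a large multiple of $L$, the label can simply name the variant.

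\begin{theorem}[Single hypothesis]
Assume (D1) and (D2), and let $1\le B\le n$ and $\alpha,\omega\in(0,1)$. There is $c=c(\epsilon,\omega)>0$ such that the following holds for large $n$. Every $B$-procedure that tests $H_{01}$ with size at most $\alpha$ over $\Theta_0$ has power at most $\alpha+\omega$ at some model in $\Theta_0$ with $\beta_1=c\rho_1$.
\end{theorem}

For $B\le n/(s_1s_2L)$ the bound is $c\rho_0$. This range contains summaries made of $O(s_2)$ weights whenever $s_1s_2^2L^2=o(n)$. For example, take $s_1\asymp s_2\asymp n^{1/4}$ and $q=n^2$. Such weights cannot uniformly detect effects below the order $n^{-1/4}\sqrt{\log n}$, although the full data detect effects of order $n^{-1/2}$. Since $\sqrt n\rho_0\to\infty$, the root-$n$ rate always requires $B$ to be of order $n$.

\subsection{Lower bounds under FDR and FDV control}

\begin{theorem}[Multiple testing]
Assume (D1) and (D2), and let $1\le B\le n$ and $\alpha,\omega\in(0,1)$. There is $c=c(\epsilon,\omega)>0$ such that the following holds for large $n$ and every $B$-procedure $\cR$.
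\begin{enumerate}
\item[(a)] If $\mathrm{FDR}\le\alpha$ over $\Theta_0$, then some model in $\Theta_0$ has a gene $i$ with $\beta_i=c\rho_2$ and $\P(i\in\cR)\le\alpha+\omega$.
\item[(b)] If $\mathrm{FDV}\le p^{1/4}$ over $\Theta_0$, then some model in $\Theta_0$ has a gene $i$ with $\beta_i=c\rho_2$ and $\P(i\in\cR)\le\omega$.
\end{enumerate}
\end{theorem}

The proofs show that Theorems 1 and 2 remain true if the procedure also receives any number of further subjects with only genotypes and phenotype. A larger association study does not replace the discarded expression data.

\subsection{Matching upper bounds}

\begin{theorem}[Attainability]
Assume (D1) and (D2), and let $4s_2L\le B\le n$ and $\alpha\in(0,1)$. There is $C=C(M,\alpha)$ such that the following holds for large $n$, uniformly over $\Theta$, for the procedure of Section 2.3, which uses $s_1$, $s_2$ and $M$.
\begin{enumerate}
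\item[(a)] The test of $H_{01}$ has size at most $\alpha$, and power at least $1-\alpha$ when $|\beta_1|\ge C\rho_1$.
\item[(b)] With probability at least $1-p^{-2}$, the multiple test rejects no true null and rejects every $H_{0i}$ with $|\beta_i|\ge C\rho_2$. In particular, its FDR and FDV are at most $1/p$.
\end{enumerate}
\end{theorem}

The thresholds $\rho_1$ and $\rho_2$ are therefore sharp up to constants in this range of $B$. The proof also gives $\|\check\beta-\beta\|_2\le C\rho_0$ with probability tending to one. So for $4s_2L\le B\le n/(s_1s_2L)$, testing one coefficient is as hard as estimating all of them, and thresholding the two-stage Lasso is rate optimal.

The loss comes from summarizing each gene without knowledge of the others. A second pass over the data can remove it.

\begin{theorem}[A second pass]
Assume (D1) and (D2). Suppose that the weights in Step 1 are first collected, and that each gene then reports one number $v^\top X_j$, where $v$ is computed from $Z$ and the weights of all genes. Then there is a test of $H_{01}$ for which Theorem 3(a) holds with $\rho_1$ replaced by $n^{-1/2}+\rho_0^2$.
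\end{theorem}

This is the root-$n$ rate when $s_1s_2L\le\sqrt n$.

\section{An Example for the Inverse Regression Test}

We recall the procedure of Lu and Li (2019) for unit first-stage error variances. The columns of $\widehat\Gamma$ are Lasso fits with penalty $\lambda_2=\widetilde C\sqrt{\log(pq)/n}$, where $\widetilde C\ge2\sqrt2$ is fixed, and $\widehat D=Z\widehat\Gamma$. Next, $\widehat\beta$ is the Lasso of $Y$ on $\widehat D$ with penalty $\lambda_1$, and $\widehat\theta_i$ is the Lasso of $\widehat D_i$ on $(Y,\widehat D_{-i})$ with penalty $\mu_i$. Their theorems take $\lambda_1$ and $\mu_i$ of exact order $\sqrt{s_2\log(pq)/n}$. With $\widehat\xi$ and $\widehat\zeta_i$ the centered residuals of these two fits,
\[
T_i=\sqrt n\,\frac{\widehat\xi^\top\widehat\zeta_i+\|\widehat\xi\|_2^2\,\widehat\theta_{i1}+\|\widehat\zeta_i\|_2^2\,\widehat\beta_i}{\|\widehat\xi\|_2\|\widehat\zeta_i\|_2},
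\qquad
\widehat T_i=\frac{T_i}{1-(T_i^2/n)\one(T_i^2<n)} .
\]
A hypothesis is rejected when $|\widehat T_i|$ reaches a threshold. For a fixed FDR or FDV level and large $p$, their threshold is at most $\sqrt{2\log p}$.

Let $p=n$, $q=n^2$, $\Sigma_Z=I$ and $\tau=\sqrt{\log n/n}$. Choose disjoint sets $A,A'\subset\{2,\dots,p\}$ with $|A|=\lceil\log n\rceil^2$ and $|A'|=\lceil\log n\rceil$. Set
\begin{equation}\label{ex}
\Gamma_1=e_1+\tau\one_A,\qquad \Gamma_j=e_j\ \ (j\ge2),\qquad \beta=e_1+\tau\one_{A'},\qquad \eta=u/4-E\beta,
\end{equation}
where the entries of $E$ and $u$ are independent standard normal. Thus the instruments of the null genes in $A$ have a weak effect on the causal gene 1.

\begin{proposition}
Model \eqref{ex} satisfies the assumptions of Theorems 1--3 of Lu and Li (2019), with the restricted eigenvalue conditions holding with probability tending to one. For any fixed $\widetilde C\ge2\sqrt2$ and any positive constants in $\lambda_1$ and $\mu_i$,
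\[
\widehat T_i=\{4+o_P(1)\}\sqrt{\log n}\quad\text{uniformly over the null genes } i\in A .
\]
At any fixed nominal level, their FDR procedure has $\mathrm{FDR}\to1$ and their FDV procedure has $\mathrm{FDV}\to\infty$.
\end{proposition}

The three theorems therefore do not hold as stated in the October 2019 preprint. The residual $Y-\widehat D\widehat\beta$ contains the first-stage error $(D-\widehat D)\beta$, and the two correction terms in $T_i$ do not remove it. The proposition concerns the penalties in their theorems, not the data-driven penalties in their numerical work.

\section{Discussion}

We have found the order of the detection threshold for methods that summarize genes separately. For summaries of size at most $n/(s_1s_2\log q)$, no bias correction improves on the rate of the two-stage Lasso, even with independent instruments and a sparse precision matrix. A root-$n$ test needs summaries of the order of the raw data, or access to several genes together, as in Theorem 4.

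The polynomial gap in Theorem 1 uses a bound on $\|\beta\|_2$, which corresponds to a bounded genetic variance of the phenotype. Lu and Li (2019) impose bounded $\ell_1$ norms on $\beta$, the columns of $\Gamma$ and the inverse regression coefficients. Our least favorable models satisfy those bounds when $s_1=s_2=2$. Under their normalization, Theorem 1 therefore still gives the lower bound $c\min\{\sqrt{\log q/n},B^{-1/2}\}$, which rules out root-$n$ tests when $B=o(n)$.

Several questions remain. The lower bounds use Gaussian instruments and $q\ge n^{1+\epsilon}$, so discrete genotypes and the case $q=O(n)$ are not covered. Neither are first stages fitted jointly across genes. Theorem 2 concerns the power for each gene, and average power may have a different threshold.

\section{Supplemental Materials: Proofs}

\subsection{Proof of Lemma 1}

We use the inequality of Talagrand (1996): any law $\mu$ on a Euclidean space can be coupled with the standard Gaussian law $\gamma$ so that the mean squared distance is at most $2\KL(\mu\|\gamma)$. Optimal couplings can be chosen measurably in $\mu$ (Villani, 2009, Corollary 5.22).

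By an affine change of variables we may assume $\theta=0$ and $\sigma=1$. Condition on a label $b$ of probability $\pi_b>0$. Let $\mathcal V$ be the row space of $A_b$, and write $x=x_{\mathcal V}+x_\perp$ for the orthogonal decomposition. The conditional law of $x$ has relative entropy $\log(1/\pi_b)$ with respect to $N(0,I_n)$. By the chain rule this equals $h_1+h_2$. Here $h_1$ is the relative entropy of the law of $x_{\mathcal V}$, and $h_2$ is the mean relative entropy of the law of $x_\perp$ given $x_{\mathcal V}$, each with respect to the standard Gaussian on its subspace.

Given $(b,x_{\mathcal V})$, couple $x_\perp$ optimally with a standard Gaussian $x'_\perp$ on $\mathcal V^\perp$. Draw a standard Gaussian $x'_{\mathcal V}$ on $\mathcal V$ independently. Then $x'=x'_{\mathcal V}+x'_\perp$ is $N(0,I_n)$ given $(b,x_{\mathcal V})$, so it is independent of $F(x)$. Talagrand's inequality gives
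\[
\E(\|x_\perp-x'_\perp\|_2^2\mid b)\le2h_1\cdot0+2h_2=2h_2,\qquad \E(\|x_{\mathcal V}\|_2^2\mid b)\le2\dim\mathcal V+4h_1 .
\]
Since $\dim\mathcal V\le B$, it follows that $\E(\|x-x'\|_2^2\mid b)\le3B+4\log(1/\pi_b)$. Averaging over $b$, whose entropy is at most $B$, proves the lemma. \qed

\subsection{Proof of Lemma 2}

Shifting the argument of $F$, we may assume $\theta=0$. Note that $\tau\to0$, because $L\le\sqrt n$. Let $Q=N(0,(1+\tau^2)I_n)$ and $\bar\tau=\tau/(1+\tau^2)$. The density of $N(\tau z,I_n)$ with respect to $Q$ is
\begin{equation}\label{lr}
\Lambda_z(x)=(1+\tau^2)^{n/2}\exp\Big(\tau z^\top x-\frac{\tau^2\|z\|_2^2}{2}-\frac{\tau\bar\tau\|x\|_2^2}{2}\Big)\le\exp\Big(\frac{n\tau^2}2+\tau z^\top x\Big).
\end{equation}
Define the $(n+1)\times(n+1)$ matrix
\[
G(x)=\frac1N\sum_{a=1}^N\Lambda_{Z_a}(x)\,w_aw_a^\top,\qquad w_a=\begin{pmatrix}1\\ Z_a-\bar\tau x\end{pmatrix}.
\]

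\emph{Step 1: a bound for fixed $Z$.} Let $x\sim Q$, take $x'$ from Lemma 1, and put $\Delta=x-x'$. The function $h(f,g)=f\log(f/g)-f+g$ is nonnegative and jointly convex on $(0,\infty)^2$. Given $a$, the law of the summary has density $\E\{\Lambda_{Z_a}(x)\mid F(x)\}$ with respect to its law under $Q$. Also $\E\{\Lambda_{Z_a}(x')\mid F(x)\}=1$. Mutual information is at most the average relative entropy to any fixed law. Hence, by Jensen's inequality,
\begin{equation}\label{jensen}
I(a;F)\le\frac1N\sum_a\E\,h\big(\E\{\Lambda_{Z_a}(x)\mid F\},\,1\big)\le\frac1N\sum_a\E\,h\big(\Lambda_{Z_a}(x),\Lambda_{Z_a}(x')\big).
\end{equation}

With $y=\log(f/g)$,
\[
h(f,g)\le h(f,g)+h(g,f)=(f-g)y\le(f+g)\min(y^2,|y|).
\]
Moreover $\min(y^2,|y|)\le4y_1^2+2|y_2|$ whenever $y=y_1+y_2$, as is seen by comparing $|y_1|$ with $|y_2|$. For $f=\Lambda_z(x)$ and $g=\Lambda_z(x')$, formula \eqref{lr} gives two decompositions:
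\[
y=\tau(z-\bar\tau x)^\top\Delta+\tfrac12\tau\bar\tau\|\Delta\|_2^2=\tau(z-\bar\tau x')^\top\Delta-\tfrac12\tau\bar\tau\|\Delta\|_2^2 .
\]
Use the first for the term with factor $f$ and the second for the term with factor $g$. This yields
\[
h\big(\Lambda_z(x),\Lambda_z(x')\big)\le\tau^2\sum_{\tilde x\in\{x,x'\}}\Lambda_z(\tilde x)\Big[4\{(z-\bar\tau\tilde x)^\top\Delta\}^2+\|\Delta\|_2^2\Big].
\]
Averaging over $z=Z_a$ and using \eqref{jensen},
\[
I(a;F)\le5\tau^2\,\E\big[\{\|G(x)\|+\|G(x')\|\}\|\Delta\|_2^2\big].
\]
Let $\zeta(Z)^2=\E_{x\sim Q}[\|G(x)\|^2\one\{\|G(x)\|>6\}]$. Both $x$ and $x'$ have law $Q$, so $\E\|\Delta\|_2^4\le Cn^2$. Lemma 1 gives $\E\|\Delta\|_2^2\le14B$. Splitting according to whether each norm exceeds 6 and applying Cauchy--Schwarz,
\[
I(a;F)\le\mathcal I(Z):=C\tau^2\{B+n\zeta(Z)\}.
\]
This does not depend on $F$ or $\theta$. It remains to prove $\E\zeta(Z)^2\le n^{-2}$.

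\emph{Step 2: the matrix $G$.} Now let $x\sim Q$ be independent of $Z$. By Bayes' formula, $\Lambda_z(x)$ times the $N(0,I_n)$ density of $z$ is the density of $N(\bar\tau x,(1+\tau^2)^{-1}I_n)$. Therefore
\[
\E\{\Lambda_{Z_a}(x)w_aw_a^\top\mid x\}=\mathrm{diag}\big(1,(1+\tau^2)^{-1}I_n\big)\preceq I .
\]
The event $\|x\|_2^2\le2n$ fails with probability at most $e^{-cn}$. Fix $x$ in this event. Call $a$ good if $\|Z_a\|_2^2\le2n$ and $Z_a^\top x\le7\sqrt{nL}$. Each index fails to be good with probability at most $e^{-cn}+q^{-12}$. Choose $c_1\le1/70$ with $c_1/2+7\sqrt{c_1}\le\epsilon/4$. For good $a$, \eqref{lr} gives
\[
\Lambda_{Z_a}(x)\|w_a\|_2^2\le R:=3nq^{\epsilon/4}.
\]
Since $n\le q^{1-\epsilon/2}$, we have $N/R\ge q^{\epsilon/4}/9$.

We use the matrix Chernoff inequality (Tropp, 2012) in the following form. If $H_1,\dots,H_N$ are independent positive semidefinite matrices of dimension $n+1$, with $\|H_a\|\le R$ and $\E H_a\preceq I$, then $\P(\|\sum_aH_a\|>6N)\le(n+1)e^{-N/R}$. Apply it to $H_a=\Lambda_{Z_a}(x)w_aw_a^\top\one\{a\text{ good}\}$. As $L\le\sqrt n$, for large $n$,
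\[
\P(\|G(x)\|>6)\le e^{-cn}+N(e^{-cn}+q^{-12})+(n+1)e^{-N/R}\le q^{-10}.
\]
By \eqref{lr}, for large $n$,
\[
\E\Lambda_{Z_1}(x)^8\le e^{4n\tau^2}\{1-64\tau^2(1+\tau^2)\}^{-n/2}\le e^{70n\tau^2}\le q .
\]
Also $\E\|w_1\|_2^{16}\le Cn^8$. Convexity and Cauchy--Schwarz give $\E\|G(x)\|^4\le Cq^{1/2}n^4$. Thus $\E\zeta(Z)^2\le Cq^{1/4}n^2q^{-5}\le n^{-2}$. \qed

\subsection{Proof of Theorems 1 and 2}

\emph{Step 1: the models.} Put
\[
t=s_1-1,\qquad d=s_2-1,\qquad N=\lfloor q/2\rfloor,\qquad J=\lfloor p/s_2\rfloor .
\]
Then $Jd\le N$ and $J\le p/2$. By (D1), (D2) and \eqref{cons}, for large $n$,
\begin{equation}\label{J}
J\ge\sqrt p,\qquad J\ge s_1p^{1/4},\qquad d^2\le N .
\end{equation}
Fix $S\subset\{J+1,\dots,p\}$ with $|S|=t$. Let $0<\delta\le\min(1,\sqrt{c_1}/2)\rho_0$ and $\tau=\delta/\sqrt{td}$. Since $td\ge s_1s_2/4$, we have $n\tau^2\le c_1L$. Also $\delta\le1/2$ for large $n$.

Let $\cA=(\cA_1,\dots,\cA_J)$ be disjoint subsets of $[N]$, each of size $d$. For $i\in[J]$ define a model by $\Sigma_Z=I$,
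\[
\Gamma_j=\begin{cases}d^{-1/2}\one_{\cA_j},&j\le J,\\ e_{N+j}+\tau\one_{\cA_i},&j\in S,\\ e_{N+j},&\text{otherwise},\end{cases}
\qquad \beta=\delta e_i-t^{-1/2}\one_S,\qquad \eta=u-E\beta,
\]
where the entries of $E$ and $u$ are independent standard normal. In words, the instruments of gene $i$ act weakly on all the other causal genes.

This model lies in $\Theta_0$. The sparsity bounds are clear, and $\|\beta\|_2^2\le5/4$. The eigenvalues of $\Sigma_e$ lie between $(1+\|\beta\|_2)^{-2}$ and $(1+\|\beta\|_2)^2\le5$. We can write $\Gamma=\Gamma^0(I+H)$, where $\Gamma^0$ has orthonormal columns and $H=\delta t^{-1/2}e_i\one_S^\top$. Here $\|H\|=\delta$ and $H^2=0$. Thus the eigenvalues of $\Sigma_D$ lie in $[1/4,9/4]$, and $\Omega=I-H-H^\top+\delta^2e_ie_i^\top$ has at most $s_1$ nonzero entries in each row.

Because $\delta/\sqrt d=\tau\sqrt t$, the terms involving $\cA_i$ cancel in $\Gamma\beta$:
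\[
Y=-t^{-1/2}\sum_{j\in S}Z_{N+j}+u .
\]
Let $W$ collect $Y$, $Z$, the seed and any further subjects without expression data. Its law does not depend on $(i,\cA)$. Given $W$, the columns $X_j$ are independent $N(Z\Gamma_j,I_n)$, and the maps $F_j$ are fixed. Only the columns in $S$ have a law that depends on $i$.

\emph{Step 2: the information bound.} Let $P_{i,\cA}$ be the law of $W$ and the summaries. For $j\in S$ and $\mathbf a\in[N]^d$, let $\mu_{j,\mathbf a}$ be the law of $F_j(x)$ given $W$ when
\[
x\sim N\Big(Z_{N+j}+\tau\sum_{l=1}^dZ_{a_l},\,I_n\Big).
\]
Let $\bar\mu_j$ be its average over uniform $\mathbf a$. Define $P_{0,\cA}$ from $P_{i,\cA}$ by replacing the conditional law of the $j$th summary with $\bar\mu_j$ for each $j\in S$. It does not depend on $i$, and
\[
\KL(P_{i,\cA}\|P_{0,\cA})=\sum_{j\in S}\E_W\KL(\mu_{j,\cA_i}\|\bar\mu_j).
\]

Choose $\cA$ uniformly at random. Then $\cA_i$ is distributed as the set of entries of a uniform $\mathbf a$, conditioned on those entries being distinct. By \eqref{J} this event has probability at least $1/2$. Since relative entropy is nonnegative,
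\[
\E_{\cA}\E_W\KL(\mu_{j,\cA_i}\|\bar\mu_j)\le2I(\mathbf a;F_j\mid W)\le2\sum_{l=1}^dI(a_l;F_j\mid\mathbf a_{-l},W).
\]
The last inequality follows from the chain rule and the independence of $a_1,\dots,a_d$. Given $(\mathbf a_{-l},W)$ we are in the setting of Lemma 2, with $\theta=Z_{N+j}+\tau\sum_{l'\ne l}Z_{a_{l'}}$. Each term of the sum is therefore at most $C_1\tau^2B$. Put $\bar P_i=\E_{\cA}P_{i,\cA}$ for $0\le i\le J$. By convexity,
\begin{equation}\label{kl}
\KL(\bar P_i\|\bar P_0)\le2C_1td\tau^2B=2C_1\delta^2B,\qquad i\in[J].
\end{equation}

\emph{Step 3: Theorem 1.} Take $\delta=c\rho_1$ with $c$ small. By \eqref{kl} and Pinsker's inequality, the total variation distance between $\bar P_1$ and $\bar P_2$ is at most $2c\sqrt{C_1}\le\omega$. Every model with $i=2$ satisfies $H_{01}$. The rejection probability is thus at most $\alpha$ under $\bar P_2$, and at most $\alpha+\omega$ under $\bar P_1$. The latter bound then holds under $P_{1,\cA}$ for some $\cA$.

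\emph{Step 4: Theorem 2.} Take $\delta=c\rho_2$ and $\ell=Jp^{-1/8}$. Let $i$ be uniform on $[J]$. Let $\Pi_1$ be the joint law of $i$ and data drawn from $\bar P_i$, and let $\Pi_0$ be the joint law when the data are drawn from $\bar P_0$. The event $\mathcal E=\{i\in\cR,\ |\cR|\le\ell\}$ has $\Pi_0(\mathcal E)\le p^{-1/8}$. Data processing gives
\[
\Pi_1(\mathcal E)\log\{1/\Pi_0(\mathcal E)\}\le\KL(\Pi_1\|\Pi_0)+\log2 .
\]
By \eqref{kl}, $\Pi_1(\mathcal E)\le16C_1c^2+8\log2/\log p$. This is at most $\omega/2$ for small $c$ and large $n$.

It remains to bound $\Pi_1(|\cR|>\ell)$. On this event the false discovery proportion is at least $1-s_1/\ell\ge1-p^{-1/8}$, by \eqref{J}. In case (a) its probability is therefore at most $\alpha/(1-p^{-1/8})\le\alpha+\omega/2$. In case (b), Markov's inequality and \eqref{J} bound it by $(p^{1/4}+s_1)/\ell\le2p^{-1/8}\le\omega/2$. Adding the bounds controls $\Pi_1(i\in\cR)$, and some pair $(i,\cA)$ does no better than this average. \qed

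\subsection{Proof of Theorems 3 and 4}

We first record a standard Lasso argument (compare Bickel, Ritov and Tsybakov, 2009). Write $\|y\|_k^2=\|y\|_2^2/k$ for $y\in\R^k$, where $k$ is a sample size.

\begin{lemma}
Let $y=Ub+f+e\in\R^k$ with $\|b\|_0\le s$. Suppose that $\|U^\top U/k-\Sigma\|_{\max}\le\mu$ with $\Sigma\succeq I/M$ and $72Ms\mu\le1$. Suppose also that $\|U^\top e/k\|_\infty\le\lambda/2$ and $\|f\|_k^2\le s\lambda^2$. Then any minimizer $\widehat b$ of $\frac12\|y-Ub'\|_k^2+\lambda\|b'\|_1$ satisfies $\|\widehat b-b\|_2\le24M\sqrt s\lambda$ and $\|\widehat b-b\|_1\le98Ms\lambda$.
\end{lemma}

\begin{proof}
Put $\Delta=\widehat b-b$. Compare the objective at $\widehat b$ and $b$, and use $f^\top U\Delta/k\le\|f\|_k^2+\frac14\|U\Delta\|_k^2$. This gives
\[
\tfrac14\|U\Delta\|_k^2+\tfrac12\lambda\|\Delta\|_1\le s\lambda^2+2\lambda\sqrt s\|\Delta\|_2 .
\]
If $\|\Delta\|_2\ge\sqrt s\lambda$, the right side is at most $3\lambda\sqrt s\|\Delta\|_2$. Then $\|\Delta\|_1\le6\sqrt s\|\Delta\|_2$, so $\|U\Delta\|_k^2\ge\|\Delta\|_2^2/(2M)$, and the $\ell_2$ bound follows. The display then gives the $\ell_1$ bound.
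\end{proof}

We also use Bernstein's inequality for Gaussian products. For $k\ge L$ independent copies of a centered Gaussian pair with standard deviations $\sigma,\sigma'$, the average product is within $C\sigma\sigma'\sqrt{L/k}$ of its mean with probability at least $1-q^{-6}$. Here $m\ge L$, and we apply this to $O(q^2)$ pairs, conditionally on $I_1$ when $\widehat\Gamma$ is involved. The bounds in the next four paragraphs thus hold together on an event of probability $1-O(q^{-4})$.

\emph{First stage.} On $I_1$, both $\|Z^\top Z/n_1-\Sigma_Z\|_{\max}$ and $\|Z^\top E/n_1\|_{\max}$ are at most $C\sqrt{L/n}$. By \eqref{cons} and Lemma 3, each Lasso fit has $\ell_2$ error at most $C\nu$. Keeping the $s_2$ largest weights at most doubles the error, and rounding adds at most $\sqrt{s_2}/n$. Hence $\|\widehat\Gamma_j-\Gamma_j\|_2\le C\nu$ for all $j$. These differences are $2s_2$-sparse, so \eqref{cons} also gives $\|\widehat D_j-D_j\|_{n_1}\le C\nu$.

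\emph{Second stage.} On $I_1$, write $Y=\widehat D\beta+(D-\widehat D)\beta+\xi$ with $\xi=\eta+E\beta$. The preceding bounds and Cauchy--Schwarz give
\[
\|\widehat D^\top\widehat D/n_1-\Sigma_D\|_{\max}\le C\nu,\qquad
\|\widehat D^\top\xi/n_1\|_\infty\le C\nu,\qquad
\|(D-\widehat D)\beta\|_{n_1}\le C\sqrt{s_1}\,\nu .
\]
Since $s_1\nu\to0$, Lemma 3 yields
\begin{equation}\label{two}
\|\check\beta-\beta\|_2\le C\rho_0,\qquad \|\check\beta-\beta\|_1\le Cs_1\nu .
\end{equation}

\emph{Pilot estimator.} Put $\Delta=\widehat\beta-\beta$, and suppose $\kappa<\nu$. On $I_2$ we have $\|\widehat D^\top\eta/m\|_\infty\le C\kappa$, so $\beta$ is feasible in Step 3. Hence $\|\Delta\|_1\le2\sqrt{s_1}\|\Delta\|_2$ and $\|\widehat D^\top X\Delta/m\|_\infty\le C\kappa$. The conditional mean of $\widehat D^\top X/m$ is $\widehat\Gamma^\top\Sigma_Z\Gamma$, so $\|\widehat D^\top X/m-\Sigma_D\|_{\max}\le C\nu$. Therefore
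\[
\|\Delta\|_2^2/M\le C\kappa\|\Delta\|_1+C\nu\|\Delta\|_1^2\le C\kappa\sqrt{s_1}\|\Delta\|_2+Cs_1\nu\|\Delta\|_2^2 ,
\]
and $\|\Delta\|_2\le C\sqrt{s_1}\kappa$. Together with \eqref{two}, in both cases of Step 3,
\begin{equation}\label{pilot}
\|\Delta\|_2\le C\rho_0,\qquad \|\Delta\|_1\le Cs_1\min(\nu,\kappa).
\end{equation}

\emph{Correction.} On $I_3$, the entries of $D\Omega e_i$ have variance $\Omega_{ii}\le M$. The conditional mean of $\widehat D^\top D\Omega e_i/m$ is $e_i+(\widehat\Gamma-\Gamma)^\top\Sigma_Z\Gamma\Omega e_i$, which is within $C\nu$ of $e_i$ in each coordinate. So $D\Omega e_i$ is feasible in Step 4, and $\|v_i\|_2^2\le Cm$. Also $\|\widehat D_j-D_j\|_m\le C\nu$ for all $j$. It follows that
\[
\|e_i-D^\top v_i/m\|_\infty\le C\max(\nu,\kappa).
\]

\emph{Conclusion.} We have the identity
\begin{equation}\label{dec}
\widetilde\beta_i-\beta_i=v_i^\top(\eta-E\Delta)/m+(e_i-D^\top v_i/m)^\top\Delta .
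\end{equation}
Condition on the data in $I_1\cup I_2$ and the genotypes in $I_3$, which determine the event above. On that event, the first term is centered normal with variance at most $C/m$. By \eqref{pilot} and (D2), the second is at most
\[
Cs_1\nu\kappa=C\,\frac{s_1\sqrt{s_2}\,L}{\sqrt n}\,m^{-1/2}\le Cm^{-1/2}
\]
in absolute value. For large $n$, it follows that $|\widetilde\beta_1-\beta_1|\le C(M,\alpha)B^{-1/2}$ with probability at least $1-\alpha$. Likewise $\|\widetilde\beta-\beta\|_\infty\le C\sqrt{\log p/B}$ with probability at least $1-p^{-2}$. These bounds and \eqref{two} prove Theorem 3.

For Theorem 4, take $m=\lfloor n/3\rfloor$ and $\widehat\beta=\check\beta$ in Step 4. Computing $\widetilde\beta_1$ then requires only $Y$, $Z$, $\widehat\Gamma$ and the numbers $v_1^\top X_j$. Now $\kappa\le2\nu$, so by \eqref{two} the second term in \eqref{dec} is at most $Cs_1\nu^2=C\rho_0^2$. The first has variance at most $C/n$. Reject when $|\widetilde\beta_1|>C(n^{-1/2}+\rho_0^2)$. \qed

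\subsection{Proof of Proposition 1}

\emph{The assumptions.} The labels in this paragraph are those of Lu and Li (2019). We have $s_1\asymp\log n$ and $s_2\asymp\log^2n$. The first $p$ rows of $\Gamma$ form $I+H$ with $H=\tau\one_Ae_1^\top$, and the other rows vanish. Hence
\[
\Omega=I-H-H^\top+\tau^2\one_A\one_A^\top,\qquad \|\Omega-I\|\to0 .
\]
Each row of $\Omega$ has at most $s_2$ nonzero entries, and those off the diagonal are $O(\tau)$. The inverse regression coefficient for gene $i$ is a bounded multiple of $(-16\beta_i,\ 16\beta_i\beta_{-i}+\Omega_{-i,i})$. It has $O(\log^2n)$ nonzero entries and bounded $\ell_1$ norm, as do $\beta$ and the columns of $\Gamma$. This gives (A2), (A3), (C1), the strengthened form of (C2) and the side condition on $\lambda_2$ in their Lemma 1. The sum in (C3) is empty.

The covariance matrices of the rows of $Z$ and of $(Y,D)$ have eigenvalues bounded away from zero and infinity. Their sample versions have entrywise error $O_P(\tau)$, which gives (A1) and (B1). Finally, each $j\in A'$ has standardized effect $4\sqrt{\log p/n}$, and $|A'|\to\infty$. This is the signal condition of their Theorem 2.

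\emph{The fits.} With probability tending to one,
\[
\|Z^\top Z/n-I\|_{\max}\le C\tau,\qquad \|Z^\top u/n\|_\infty\le C\tau,\qquad \|Z^\top E/n\|_{\max}\le2.5\tau .
\]
The last bound holds because there are $n^3$ entries and $\sqrt6<2.5$. We work on this event. Note that $\lambda_2\ge\sqrt{24}\,\tau>4.8\tau$, while $\lambda_1$ and $\mu_i$ are of order $\tau\log n$.

The Lasso of $X_j$ on $Z_j$ alone has coefficient $g_j=1+O(\tau)$. For $a\ne j$,
\[
|Z_a^\top(X_j-g_jZ_j)|/n\le O(\tau^2)+2.5\tau+\tau\{1+O(|A|\tau)\}<\lambda_2 .
\]
By the Karush--Kuhn--Tucker conditions, $g_je_j$ is the unique Lasso solution, so $\widehat D_j=g_jZ_j$.

Next, $Y=Z_1+\tau Z\one_{A\cup A'}+u/4$. The Lasso of $Y$ on $\widehat D_1$ alone has coefficient $b=1+O(\lambda_1)$ and residual
\[
r=(1-bg_1)Z_1+\tau Z\one_{A\cup A'}+u/4 .
\]
For $j\ne1$ we have $|\widehat D_j^\top r|/n=O(\tau)=o(\lambda_1)$, so $\widehat\beta=be_1$. For $i\in A$, the inner products of $\widehat D_i$ with $Y$ and with each $\widehat D_j$, $j\ne i$, are $O(n\tau)=o(n\mu_i)$. So $\widehat\theta_i=0$.

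\emph{The statistic.} For $i\in A$ both correction terms vanish, and $T_i/\sqrt n$ is the sample correlation of $Z_i$ and $r$. We have $\max_{i\in A}|Z_i^\top u|/n=O_P(\sqrt{\log|A|/n})=o_P(\tau)$, and centering changes the covariance by $O_P(\tau^2)$. The sample covariance is thus $\tau\{1+o_P(1)\}$, uniformly over $A$. The sample variances of $Z_i$ and $r$ tend to $1$ and $1/16$. Hence $T_i$ and $\widehat T_i$ both equal $\{4+o_P(1)\}\sqrt{\log n}$.

All hypotheses in $A$ are therefore rejected with probability tending to one. On that event there are at least $|A|\to\infty$ false discoveries, and the false discovery proportion is at least $|A|/(|A|+s_1)\to1$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Belloni, A., Hansen, C. and Newey, W. (2022). High-dimensional linear models with many endogenous variables. \emph{J. Econometrics} 228. arXiv:1712.08102.
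\item Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37.
\item Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with non-sparse structures. \emph{Ann. Statist.} 50. arXiv:1802.09117.
\item Braverman, M., Garg, A., Ma, T., Nguyen, H. and Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}. arXiv:1506.07216.
\item Cai, T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.
\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35.
\item Gamazon, E. et al.\ (2015). A gene-based association method for mapping traits using reference transcriptome data. \emph{Nature Genetics} 47.
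\item Gautier, E. and Rose, C. High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454.
\item Gold, D., Lederer, J. and Tao, J. (2020). Inference for high-dimensional instrumental variables regression. \emph{J. Econometrics} 217. arXiv:1708.05499.
\item Gusev, A. et al.\ (2016). Integrative approaches for large-scale transcriptome-wide association studies. \emph{Nature Genetics} 48.
\item Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. \emph{STOC}. arXiv:1901.09100.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.
\item Lin, W., Feng, R. and Li, H. (2015). Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. \emph{J. Amer. Statist. Assoc.} 110.
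\item Liu, W. and Luo, S. (2014). Hypothesis testing for high-dimensional regression models. Technical report.
\item Lu, J. and Li, H. (2019). Hypothesis testing in high-dimensional instrumental variables regression with an application to genomics data. arXiv:1910.09628, October 2019.
\item Neykov, M., Ning, Y., Liu, J. and Liu, H. (2018). A unified theory of confidence regions and testing for high-dimensional estimating equations. \emph{Statist. Sci.} 33.
\item Pagan, A. (1984). Econometric issues in the analysis of regressions with generated regressors. \emph{Internat. Econom. Rev.} 25.
\item Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inform. Theory} 62.
\item Raginsky, M. (2016). Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels. \emph{IEEE Trans. Inform. Theory} 62.
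\item \emph{Scalable estimation and inference for feature-distributed high-dimensional data} (2026). arXiv:2612.12417.
\item Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{NeurIPS}.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6.
\item Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\item Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\item Wainberg, M. et al.\ (2019). Opportunities and challenges for transcriptome-wide association studies. \emph{Nature Genetics} 51.
\item Zhu, Y. (2018). Sparse linear models and $\ell_1$-regularized 2SLS with high-dimensional endogenous regressors and instruments. \emph{J. Econometrics} 202.
\end{list}

\end{document}
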